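# CROSS-VALIDATION AND THE JACKKNIFE AFTER VARIABLE SCREENING: LOSS OF THE ROOT-n RATE IN FORWARD LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prediction rule begins by screening its variables, how accurately does leave-one-out cross-validation estimate its error rate? We study the rule of Gong (1982), marginal screening followed by forward logistic regression. The model is logistic with normal covariates and zero intercept. It has a fixed set of active variables, each marginally correlated with the outcome, and $m$ independent noise variables.

Let $c$ be the screening threshold and $k$ the expected number of noise variables that pass it. Suppose both are bounded below and $kc^2$ is at most a small multiple of $n$. We prove that cross-validation and the jackknife have mean square error at least a constant times $kc^3/n^{3/2}$, even though the screening is repeated for every omitted patient. At a fixed screening level they lose the root-$n$ rate once $m\gg\sqrt n$, and converge no faster than $n^{-1/4}$ when $m$ is a small multiple of $n$. With exponentially many variables they can be inconsistent.

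For cross-validation without the forward step, the bound is sharp up to logarithms when $k\ge\sqrt n$ and $m$ is polynomial in $n$. For Gong's rule with $m=n^\gamma$ and $1/2<\gamma<2/3$, cross-validation with $n^{1/6}$ folds keeps the root-$n$ rate. For fixed $m$, leave-one-out and the jackknife estimate the expected excess error with infinitely larger mean square error, in the limit, than the bootstrap or no correction at all.

**Key Words:** Error rate estimation, cross-validation, jackknife, bootstrap, screening, forward logistic regression.

## TABLE OF CONTENTS

I. Introduction
II. Definitions
III. A Lower Bound for Cross-Validation and the Jackknife
IV. Checking Regularity Conditions
V. Screening Alone - An Example Where the Bound Is Sharp
VI. The Performance of K-Fold Cross-Validation
VII. The Three Estimates with a Fixed Number of Variables
VIII. Some Remarks
Appendix
References

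## I. Introduction

Many prediction rules are built in two stages. Each variable is first tested for association with the outcome, and a model is then fitted to the variables that pass. The accepted way to assess such a rule is to cross-validate all of it, screening included (Ambroise and McLachlan, 2002). Omitting one patient at a time gives an unbiased estimate of the expected error at sample size $n-1$. This paper concerns the variability of that estimate.

Gong (1982) examined a rule of this kind, used by Gregory to predict death from chronic hepatitis. She proved that cross-validation and the jackknife are close for smooth rules, but could treat Gregory's rule only by simulation. There the two estimates were highly correlated, and so variable that they gained little or nothing over the uncorrected apparent error. The bootstrap did much better. Efron (1983) reported related findings, and Breiman (1996) traced the poor behavior of leave-one-out to the instability of subset selection.

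Most of the later theory points the other way. For stable rules, cross-validation obeys a root-$n$ central limit theorem (Bayle et al., 2020). For smooth, strongly convex penalized fits, leave-one-out has mean square error $O(1/n)$ even when the number of variables is proportional to $n$ (Rahnama Rad, Zhou and Maleki, 2020). In regular problems it is the least variable member of the $K$-fold family (Burman, 1989; O'Connell and Speiser, 2026).

Negative results have mostly concerned special situations. Davison and Hall (1992) treat populations that merge as $n$ grows, and Kearns and Ron (1999) construct unstable algorithms. Bayle, Janson and Mackey (2025) show that the comparison of two lasso fits can be unstable. A recent preprint (arXiv:2612.41595) conjectures a rate of $n^{-1/3}$ for piecewise linear training losses.

Closest to our work are Nachum, Urbanke and Weinberger (2025, 2026). They show that majority vote on pure-noise labels gives $K$-fold cross-validation a mean square error of order $\sqrt K/n$. For leave-one-out this comes from a near tie in the vote. Such a tie is rare, and the mean absolute error remains of order $n^{-1/2}$.

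We show that screening produces near ties in bulk, in a correctly specified model with a strong signal. Display 1 gives the consequences.

**Display 1:** Lower bounds from Proposition 1, up to constants, for cross-validation and the jackknife in the model of Chapter II. Here $m$ is the number of noise variables and $\delta$ is a small constant.

| Noise variables | Screening | Root mean square error is at least |
|---|---|---|
| $1\le m\le\delta n$ | fixed level | $m^{1/2}n^{-3/4}$ |
| $m=\delta n$ | fixed level | $n^{-1/4}$ |
| $m=n^\gamma$, $\gamma>1$ | about $\delta n/\log n$ pass | $(\log n/n)^{1/4}$ |
| $\log m\approx\delta n$ | about one passes | a positive constant |

Chapter II gives definitions. Chapter III proves the lower bound without following the forward selection path as patients are omitted, and Chapter IV checks its conditions. Chapter V gives a matching upper bound for screening alone. Chapter VI shows that fewer folds can restore the root-$n$ rate. Chapter VII returns to Gong's setting of a fixed number of variables.

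## II. Definitions

**The model.** The patients $x_i=(t_i,y_i)$ are iid. The row vector $t_i$ consists of the constant 1, a fixed number of *core* variables distributed as $N(0,\Sigma)$ with $\Sigma>0$, and $m$ *noise* variables $g_{i1},\dots,g_{im}$. The noise variables are iid $N(0,1)$ and independent of the core. Given $t_i$, the outcome $y_i$ is Bernoulli with probability

$$\theta_i=\theta(t_i\beta),\qquad \theta(v)=e^v/(1+e^v).$$

The vector $\beta\neq0$ is fixed and vanishes on the constant and on the noise variables. Variable $j$ is *active* if $\beta_j\ne0$. We assume that each active variable is correlated with $t_i\beta$. Both of Gong's simulation designs have this form. Put $w=E\theta_i(1-\theta_i)\in(0,1/4)$, and let $f_0$ be the density of $t_i\beta$ at zero.

**The rule.** For a training sample of size $N$, let

$$S(b)=N^{-1}\sum_i\{y_i-\theta(t_ib)\}t_i'.$$

Every model $M$ includes the constant. If $M$ has maximum likelihood estimate (mle) $b$, Rao's statistic for adding variable $j$, with column $g$, is

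$$Z_{j|M}=\frac{NS_j(b)}{(g'A_Mg)^{1/2}},\qquad A_M=D^{1/2}(I-P)D^{1/2}.$$

Here $D=\mathrm{diag}\,\theta'(t_ib)$, and $P$ projects on $D^{1/2}$ times the columns of $M$. Note that $0\le A_M\le I/4$. For the constant model write $Z_j$; this is $\sqrt N$ times the sample correlation of variable $j$ with $y$. The rule has three steps.

(A) Call variable $j$ a *survivor* if $|Z_j|>c$.

(B) Choose a set $M$ of survivors, by a method symmetric in the patients.

(C) Compute the mle $\hat b$ on $M$, and predict 1 at $t_0$ if $t_0\hat b\ge0$.

In *forward selection*, step (B) repeatedly adds the survivor with the largest $|Z_{j|M}|$, as long as this exceeds a fixed $c'\ge0$. *Gregory's rule* is forward selection with $c=c'=1.96$. In *screening alone*, $M$ consists of all survivors. Undefined statistics count as zero, and ties go to the smallest index. If an mle fails to exist, the procedure stops and takes $\hat b=0$.

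**The estimates.** Let $Q_b(x)$ indicate that the coefficients $b$ mispredict the patient $x$. Let $q(b)$ be its expectation and $\hat q(b)$ its average over the training sample. The true error is $q=q(\hat b)$, and the apparent error is $\hat q_{\rm app}=\hat q(\hat b)$. The excess error is $R=q-\hat q_{\rm app}$, and $r=ER$.

A superscript $(i)$ means that (A)-(C) are repeated without patient $i$. Define

$$\hat q_{\rm cross}=\frac1n\sum_iQ_{\hat b^{(i)}}(x_i),\qquad \hat r_{\rm cross}=\hat q_{\rm cross}-\hat q_{\rm app},$$

$$\hat r_{\rm jack}=\hat q_{\rm cross}-\frac1n\sum_i\hat q(\hat b^{(i)})=\frac{n-1}{n}\Big(\hat q_{\rm cross}-\frac1n\sum_i\hat q^{(i)}_{\rm app}\Big).\tag{2.1}$$

The bootstrap estimate $\hat r_{\rm boot}$ is $r$ computed under the empirical distribution $\hat F$, without Monte Carlo error. Following Gong, put

$$\mathrm{MSE}_1(\hat r)=E(\hat r-R)^2,\qquad \mathrm{MSE}_2(\hat r)=E(\hat r-r)^2.$$

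In particular $\mathrm{MSE}_1(\hat r_{\rm cross})=E(\hat q_{\rm cross}-q)^2$.

**Parameters and conventions.** Both $m$ and $c$ may depend on $n$. Let $\alpha$ be the probability that a noise variable survives when $N=n$, given nonconstant outcomes. Put

$$k=m\alpha,\qquad \varepsilon=\frac{kc^2}{n},\qquad \lambda=\frac{kc}{\sqrt n}.$$

Throughout, for fixed positive $c_0$ and $k_0$, we assume

$$c\ge c_0,\qquad k\ge k_0,\qquad \varepsilon\le\delta.\tag{2.2}$$

The positive constants $a$, $C$, $\delta_0$ depend only on $\Sigma,\beta,c_0,k_0,c'$, and $a$ and $C$ may change from line to line. We choose $\delta$ small after these constants, and then take $n$ large. By (2.2), $c/\sqrt n$ is small.

An event is *negligible* if it has probability at most $Ce^{-an}$. Lemma 3 gives $m\le Cne^{Cc^2}$, so a union of $m$ negligible events is negligible. In Chapters V-VII, $\ell$ denotes a power of $\log n$ that may change from line to line. There, "with overwhelming probability" (w.o.p.) means that the probability of failure is smaller than every power of $1/n$.

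## III. A Lower Bound for Cross-Validation and the Jackknife

We first describe the idea. Omitting a patient moves $Z_j$ by about $n^{-1/2}$, and about $\lambda$ noise variables lie this close to the threshold. Such a variable tends to survive precisely when the omitted patient contradicts it, so it raises $\hat q_{\rm cross}$ by about $c/\sqrt n$. The number of these variables fluctuates by $\sqrt\lambda$. This suggests a variance of $\lambda c^2/n=kc^3/n^{3/2}$.

Step (B) may react to an omitted patient in a very complicated way. We avoid this by computing only the covariance of $\hat q_{\rm cross}$ with a count of borderline variables, which involves a single training sample. We must then show that step (B) does not treat the borderline variables specially. For this we use a component of each noise column that affects the screening but is invisible afterwards.

For a sample of size $N$, let $\mathcal F$ be generated by the outcomes and the core variables. Let $v=(t_i\beta)_{i\le N}$. Let $\tilde v$ and $\tilde y$ be $v$ and $y$ centered and scaled to unit length. Split the $j$th noise column as

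$$g_j=g_j^\perp+W_j\tilde v,\qquad W_j=\langle g_j,\tilde v\rangle .$$

Let $s_j$ be the sign of $Z_j$ for a survivor, and zero otherwise. Let $\mathcal G$ be generated by $\mathcal F$ and all the pairs $(g_j^\perp,s_j)$.

If a model contains the active variables, its span contains $\tilde v$. Replacing each $g_j$ by $g_j^\perp$ then changes none of its fitted values, noise coefficients, or statistics $Z_{j|M}$. Conditioning on an orthogonal part and a selection event is a device from selective inference (Lee et al., 2016; Tian and Taylor, 2018).

**Regularity Conditions 1.** For $N=n-1$ and $N=n$ there is a $\mathcal G$-measurable model $M^\circ$ such that, with probability at least $1-n^{-4}$:

(i) the chosen model $M$ equals $M^\circ$ and contains the active variables;

(ii) if the mle on $M$ exists, every noise survivor outside $M$ has $|Z_{j|M}|\le c'$.

We need some further notation for a noise variable $j$:

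$$u_j=\sqrt n(|Z_j|-c),\qquad z_j=N^{-1/2}\langle y-\theta,g_j^\perp\rangle,\qquad B_j=\|g_j-\bar g_j\mathbf 1\|.$$

Also put $X=\langle y-\theta,\tilde v\rangle$ and $\hat\rho=\langle\tilde v,\tilde y\rangle$. For $N\ge n-2$, the following hold for all $j$ outside a negligible event:

$$\tfrac14\le\bar y\le\tfrac34,\quad \hat\rho\ge a,\quad |\bar v|\le1,\quad \|v-\bar v\mathbf 1\|^2\ge an,\quad B_j^2-W_j^2\ge \tfrac n4,\quad \|g_j\|^2\le4N.\tag{3.1}$$

The subscripts "core" and "noise" denote parts of a vector, with the constant counted as core. The first three lemmas are proved in the Appendix.

**Lemma 1.** Let $n/3\le N\le n$ and $\kappa\ge\max(k,1)$. Suppose $\eta=\kappa c^2/n\le\delta_0$, and put $\omega=\{\eta\log(1/\eta)\}^{1/2}$. With probability at least $1-Ce^{-\kappa}$, the following hold for every set $J$ of at most $\kappa$ noise variables, all models and vectors being restricted to the core and $J$.

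(a) Each model containing the active variables has an mle $b$, and
$$\|b-\beta\|^2+N^{-1}\sum_i\{t_i(b-\beta)\}^2\le C\eta.$$

(b) This mle satisfies
$$\sum_{j\in J}\Big(S_j(b)+wb_j-\frac{z_j}{\sqrt N}\Big)^2\le C\omega^2\eta,\qquad \|(b-\beta)_{\rm core}\|\le C\big(\|S(\beta)_{\rm core}\|+\omega\sqrt\eta\big).$$

(c) Throughout the ball $\|b-\beta\|^2\le C\eta$, the eigenvalues of $-\partial S/\partial b$ lie in $[a,C]$, and $|\hat q(b)-\hat q(\beta)|\le C\eta^{1/4}\omega$.

For a new patient $x_0$, put $\xi_j=(2y_0-1)g_{0j}$. These variables are iid $N(0,1)$ and independent of $y_0$ and the core variables.

**Lemma 2.** Let $h=b-\beta$ with $\|h\|\le\delta_0$, and let $j$ be a noise variable.

(a) Given $|\xi_j|$, the probability that $Q_b\ne Q_\beta$ is at most $C\|h\|(1+|\xi_j|)$. Also $|q(b')-q(b)|\le C\|b'-b\|$ for every $b'$.

(b) $q(b)-q(\beta)=\frac14f_0\|b_{\rm noise}\|^2+O(\|h_{\rm core}\|^2+\|h\|^3)$.

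(c) Up to a term not depending on $\xi_j$,
$$E(Q_b\mid\xi_j)=-f_0b_j\xi_j+O\{\|h\|\,|b_j|(1+\xi_j^2)\}.$$

**Lemma 3.** Let $n-2\le N\le n$.

(a) Given nonconstant outcomes, $Z_j$ is independent of $(\mathcal F,B_j,\bar g_j)$, and $E(|W_j|\mid Z_j,\mathcal F)\le C(1+|Z_j|)$. The survival probability is at most $C\alpha$, and $\alpha\ge e^{-Cc^2}$. The density $p$ of $u_j$ satisfies
$$mp(x)\le C\lambda\exp(C|x|c/\sqrt n).$$

(b) $mP(1\le u_j\le2,\ s_jz_j\ge2c'+1+wc/2)\ge a\lambda$.

(c) Given $\mathcal G$, the $W_j$ are independent, with variances at most 1 when $\hat\rho\ge a$. Moreover,
$$\sum_jE\big\{E(e^{-|u_j|}\mid\mathcal G)^2\big\}\le C\varepsilon.\tag{3.2}$$

Without the conditioning, the sum in (3.2) would be of order $\lambda=\varepsilon\sqrt n/c$. Thus (3.2) says that $\mathcal G$ cannot identify the borderline variables.

For the rest of this chapter take $\kappa=k\varepsilon^{-1/4}$, so that $\eta=\varepsilon^{3/4}$. For $N=n-1$ or $n$, let $\Omega$ be the event on which (3.1), Regularity Conditions 1 and the conclusions of Lemma 1 hold, and at most $\kappa$ noise variables survive. The binomial tail bound gives $P(\Omega^c)\le C(e^{-\kappa}+n^{-4})$. Since $e^{-\kappa}\le Ck^{-12}\varepsilon^3$, $\lambda\le C\min(k,\sqrt n)$ and $\varepsilon\ge a/n$,

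$$(1+\lambda)P(\Omega^c)\le C\varepsilon^3.\tag{3.3}$$

Let $b^\circ$ be the mle on $M^\circ$ computed from the columns $g_j^\perp$. It is $\mathcal G$-measurable. On $\Omega$ it has the same noise coefficients and fitted values as $\hat b$.

The next lemma shows that the true and apparent errors hardly respond to borderline variables.

**Lemma 4.** Let $N=n-1$ or $n$. Let $H_j$ be a function of $\mathcal F$ and $g_j$ with $|H_j|\le Ce^{-|u_j|}$, and put $T'=\sum_j\{H_j-E(H_j\mid\mathcal F)\}$. Then $ET'^2\le C\lambda$. If $V$ is the true error or the apparent error of the rule trained on these $N$ patients, then

$$|E(VT')|\le C\varepsilon^{21/20}.$$

**Proof.** The noise columns are independent given $\mathcal F$. Lemma 3(a) therefore gives $ET'^2\le C\lambda$, and (3.2) gives $E\{E(T'\mid\mathcal G)^2\}\le C\varepsilon$. For any bounded $\mathcal F$-measurable $V_0$ and $\mathcal G$-measurable $V_1$,

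$$E(VT')=E\{(V-V_0)E(T'\mid\mathcal G)\}+E\big[(V-V_1)\{T'-E(T'\mid\mathcal G)\}\big].$$

Hence

$$|E(VT')|\le C\sqrt\varepsilon\,\|V-V_0\|_2+C\sqrt\lambda\,\|V-V_1\|_2.\tag{3.4}$$

By (3.3), $\Omega^c$ contributes $O(\varepsilon^{3/2})$ to the right side.

For the apparent error, take $V_0=\hat q(\beta)$, and let $V_1$ be the apparent error of the fit $b^\circ$. On $\Omega$ we have $V=V_1$ and $|V-V_0|\le C\eta^{1/4}\omega\le C\varepsilon^{11/20}$, as required.

For the true error, take $V_0=q(\beta)$. Then $|V-V_0|\le C\eta$ on $\Omega$, so the first term of (3.4) is $O(\varepsilon^{5/4})$. Let $\beta^*$ be $\beta$ with its intercept replaced by $-\bar v$. On $\Omega$,

$$\hat b=b^\circ-\Theta\beta^*,\qquad \Theta=\sum_jb_j^\circ W_j\big/\|v-\bar v\mathbf 1\|,$$

the sum running over the noise variables. Take $V_1=q(b^\circ-E(\Theta\mid\mathcal G)\beta^*)$. By Lemma 3(c), $\mathrm{Var}(\Theta\mid\mathcal G)\le C\eta/n$ on a $\mathcal G$-measurable event containing $\Omega$. By Lemma 2(a), $\Omega$ contributes to the second term of (3.4) at most

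$$C(\lambda\eta/n)^{1/2}\le C\varepsilon^{7/8}n^{-1/4}\le C\varepsilon^{9/8}.\qquad\square$$

We now define the count of borderline variables. Let $\psi(x)=(1-|x|)_+$ and $\chi(z)=\min\{1,(z-2c')_+\}$, and put

$$f(Z,z)=\sum_\pm\psi\{\sqrt n(\pm Z-c)\}\,\chi(\pm z).$$

Then $0\le f\le1$, and $f$ vanishes unless $\sqrt n\,\big||Z|-c\big|\le1$. It is $\sqrt n$-Lipschitz in $Z$ and 1-Lipschitz in $z$.

From here on, unmarked quantities refer to the first $N=n-1$ patients, and $x_n$ serves as the new patient. Let $\mathcal F^+$ and $Z_j^+$ refer to all $n$ patients, and put $z_j^+=N^{-1/2}\sum_{i\le n}(y_i-\theta_i)g_{ij}$. Define

$$f_j=f(Z_j^+,z_j^+),\qquad \tilde f_j=f(Z_j+\xi_j/\sqrt n,\ z_j).$$

**Lemma 5.** There are functions $D_j$ of the first $n-1$ patients and $|\xi_j|$ such that $|f_j-\tilde f_j|\le D_j$ and $\sum_jE\{(1+|\xi_j|)D_j\}\le C\varepsilon$.

**Proof.** Drop the subscript $j$. Where (3.1) fails, take $D=1$. Otherwise put

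$$Y=1+\sqrt n|\bar y-\tfrac12|+\sqrt n|\bar g|+|B-\sqrt n|+|\xi|.$$

The variable $Y$ is independent of $Z$, and $E\exp(aY^2)\le C$.

Write $Z=A/B$, where $A=\sum(y_i-\bar y)g_i/\{\bar y(1-\bar y)\}^{1/2}$. Adding patient $n$ adds $(N/n)(y_n-\bar y)(g_n-\bar g)$ to the sum in $A$, and $(N/n)(g_n-\bar g)^2$ to $B^2$. Therefore

$$|A^+-A-\xi|\le C(|Z|+Y^2)/\sqrt n,\qquad 0\le B^+-B\le C\min(Y,\ Y^2/\sqrt n).$$

Since $Z^+-Z=\{A^+-A-Z(B^+-B)\}/B^+$ and $|Z|\le\sqrt n$,

$$|\sqrt n(Z^+-Z)-\xi|\le C(1+|Z|)Y^2/\sqrt n\le CY^2.\tag{3.5}$$

Also $|z^+-z|\le(|\xi|+|WX|)/\sqrt N$. We may thus take

$$D=\frac C{\sqrt n}\Big[(1+|Z|)Y^2\,1\{|u|\le CY^2\}+(|\xi|+|WX|)\,1\{|u|\le1+|\xi|\}\Big].$$

Now $|Z|\le c+|u|/\sqrt n$, and $X$ is $\mathcal F$-measurable with $EX^2\le1$. Integrate over $W$ and $u$ by Lemma 3(a). The resulting factor $\exp(CY^2c/\sqrt n)$ is integrable against any fixed power of $Y$, because $c/\sqrt n$ is small. This gives $mE\{(1+|\xi|)D\}\le C\lambda c/\sqrt n=C\varepsilon$. $\square$

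**Proposition 1.** Assume the model of Chapter II, Regularity Conditions 1, and (2.2) with $\delta$ sufficiently small. Let $\hat r$ be $\hat r_{\rm cross}$ or $\hat r_{\rm jack}$. Then for all large $n$,

$$\mathrm{MSE}_1(\hat r)\ge a\frac{kc^3}{n^{3/2}},\qquad \mathrm{MSE}_2(\hat r)\ge\mathrm{Var}(\hat r)\ge a\frac{kc^3}{n^{3/2}}.$$

If $\lambda\ge\log n$, then also $(E|\hat r-R|)^2\ge akc^3/(n^{3/2}\log n)$.

**Proof of Proposition 1.** Define

$$T=\sum_j\{f_j-E(f_j\mid\mathcal F^+)\},\qquad \tilde T=\sum_j\{\tilde f_j-E(\tilde f_j\mid\mathcal F^+)\}.$$

Lemma 4, applied to all $n$ patients, gives

$$ET^2\le C\lambda,\qquad |E(qT)|+|E(\hat q_{\rm app}T)|\le C\varepsilon^{21/20}.\tag{3.6}$$

We shall show that $E(\hat q_{\rm cross}T)\ge a\varepsilon$. Write $b=\hat b^{(n)}$. The statistic $T$ is symmetric in the patients and centered given $\mathcal F^+$, and $Q_\beta(x_n)$ is $\mathcal F^+$-measurable. Hence

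$$E(\hat q_{\rm cross}T)=E\big[\{Q_b(x_n)-Q_\beta(x_n)\}T\big].$$

By (3.3), restricting to $\Omega$ costs $O(\varepsilon^{3/2})$. By Lemmas 2(a) and 5, replacing $T$ by $\tilde T$ then costs $O(\sqrt\eta\,\varepsilon)$. This includes the centering terms, since $E(D_j\mid\mathcal F^+)$ does not involve $x_n$.

Next average over $x_n$, with the other patients fixed. Let $H_j$ be the average of $\tilde f_j$ over $\xi_j$. Since $\tilde f_j\le1\{|u_j|\le1+|\xi_j|\}$, we have $H_j\le Ce^{-|u_j|}$. The average of $\tilde T$ is the corresponding $T'$ of Lemma 4. As $Q_\beta$ is independent of the $\xi_j$, the average of $(Q_b-Q_\beta)\tilde T$ is

$$\{q(b)-q(\beta)\}T'+\sum_j\mathrm{Cov}_{x_n}(Q_b,\tilde f_j).\tag{3.7}$$

By Lemma 4 and (3.3), the first term has expectation $O(\varepsilon^{21/20})$ over $\Omega$.

For the covariances, let $\phi$ be the normal density and define

$$\Psi(u)=-E\{\xi\psi(u+\xi)\}=\int_0^\infty x\phi(x)\{\psi(u-x)-\psi(u+x)\}\,dx.$$

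This function is continuous, is positive for $u>0$, and satisfies $|\Psi(u)|\le Ce^{-|u|}$. On $\Omega$, Lemma 2(c) gives

$$\mathrm{Cov}_{x_n}(Q_b,\tilde f_j)=f_0\,s_jb_j\Psi(u_j)\chi(s_jz_j)+O(\sqrt\eta\,|b_j|e^{-|u_j|}).\tag{3.8}$$

Indeed, both sides vanish unless $j$ survives. For a survivor, the term of $f$ with sign $-s_j$ contributes at most $C|b_j|e^{-u_j-2c\sqrt n}$, which the remainder absorbs.

We want to replace $b_j$ in (3.8) by $z_j/(w\sqrt N)$. Apply Lemma 1(b) with $J$ the noise survivors, and call the terms being squared $\Delta_j$. If $j\in M$, then $S_j(b)=0$. If $j\in J\setminus M$, then $b_j=0$, and condition (ii) with (3.1) gives $\sqrt N|S_j(b)|\le c'$. In either case,

$$|wb_j-z_j/\sqrt N|\le2|\Delta_j|\quad\text{whenever } |z_j|>2c'.$$

The $\mathcal G$-measurable numbers

$$\Gamma_j=\sqrt\eta\,|b_j^\circ|+1\{s_j\ne0,\ |z_j|>2c'\}\,|wb^\circ_j-z_j/\sqrt N|$$

therefore satisfy $\|\Gamma\|\le C\omega\sqrt\eta$ on $\Omega$.

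The replacement and the remainders in (3.8) together cost at most $C\sum_j\Gamma_je^{-|u_j|}$. Enlarge $\Omega$ to the event $\{\|\Gamma\|\le C\omega\sqrt\eta\}$, condition on $\mathcal G$, and apply the Cauchy-Schwarz inequality with (3.2). The expected cost is at most $C\omega\sqrt{\eta\varepsilon}\le C\varepsilon^{21/20}$.

What remains is

$$\frac{f_0}{w\sqrt N}\sum_{j\in J}s_jz_j\,\chi(s_jz_j)\Psi(u_j).$$

Every term is nonnegative. The expression is thus at least $acL/\sqrt n$, where $L$ counts the variables satisfying the event in Lemma 3(b). We have $EL\ge a\lambda$ and $EL^2\le C(\lambda+\lambda^2)$. By (3.3), its expectation over $\Omega$ is at least $a\varepsilon-C\varepsilon^{3/2}$. Collecting terms,

$$E(\hat q_{\rm cross}T)\ge a\varepsilon-C\varepsilon^{21/20}.\tag{3.9}$$

For the jackknife we also need $E(\hat q^{(n)}_{\rm app}T)$. Subtract from $\hat q^{(n)}_{\rm app}$ the average of $Q_\beta$ over the first $n-1$ patients, which is uncorrelated with $T$. By Lemma 1(c), the difference is $O(\sqrt\eta)$ on $\Omega$. We may therefore replace $T$ by $\tilde T$ as before, average over $x_n$, and apply Lemma 4. The result is $O(\varepsilon^{21/20})$, and by symmetry it holds for every $\hat q_{\rm app}^{(i)}$.

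Combining this with (2.1), (3.6) and (3.9), for small $\delta$ we obtain

$$E(\hat rT)\ge a\varepsilon,\qquad E\{(\hat r-R)T\}\ge a\varepsilon.$$

Since $ET=0$ and $\varepsilon^2/\lambda=kc^3/n^{3/2}$, the Cauchy-Schwarz inequality gives the first two claims.

If $\lambda\ge\log n$, Bernstein's inequality given $\mathcal F^+$ shows that $|T|\le C(\lambda\log n)^{1/2}$ outside an event of probability $n^{-8}$. That event contributes $o(\varepsilon)$. Hence $E|\hat r-R|\ge a\varepsilon/(\lambda\log n)^{1/2}$. $\square$

## IV. Checking Regularity Conditions

**Proposition 2.** In the model of Chapter II, under (2.2) with $\delta$ small and $n$ large, both forward selection and screening alone satisfy Regularity Conditions 1.

**Proof.** We argue outside negligible events, for any $N$ between $n/3$ and $n$.

Gaussian integration by parts gives $\mathrm{Cov}(t_{ij},y_i)=w\,\mathrm{Cov}(t_{ij},t_i\beta)$, which is nonzero for an active variable. Each active variable therefore has $|Z_j|\ge a\sqrt N>c$ and survives. The set of survivors is $\mathcal G$-measurable. This settles screening alone.

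For forward selection, consider the finitely many models $M$ made of core variables. Each population log likelihood is strictly concave and has a maximizer $\beta_M$. On a fixed ball, the sample log likelihood and its first two derivatives are uniformly within any fixed tolerance of their expectations. By concavity, the mle is as close as we please to $\beta_M$.

Suppose $M$ omits an active variable. Then some omitted active variable has a nonzero population score at $\beta_M$. Otherwise $\beta_M$ would be stationary in the model that adds all the active variables to $M$, whose only stationary point is $\beta$. So some active variable has $|Z_{j|M}|\ge a_1\sqrt N$, for a constant $a_1>0$.

For these models, the residuals and $A_M$ are $\mathcal F$-measurable. The residuals are bounded by 1, and $\mathrm{tr}A_M\ge aN$. Gaussian tail bounds for the numerator and denominator give $|Z_{j|M}|<a_1\sqrt N$ for all $m$ noise variables.

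Thus the procedure admits every active variable before it admits a noise variable or stops. Until then it agrees with the $\mathcal F$-measurable run on the core survivors. Afterwards, none of its decisions changes when the $g_j$ are replaced by the $g_j^\perp$. This defines $M^\circ$ and proves (i). Condition (ii) is the stopping rule. $\square$

Display 1 now follows. At a fixed level, $k$ is proportional to $m$. In the third row, $c^2$ is of order $\log n$. In the last row, take $c^2$ to be a small multiple of $n$ and $m=\lfloor1/\alpha\rfloor$. Then $1/2\le k\le1$, and the mean square error stays away from zero. Since errors are bounded, $\hat q_{\rm cross}-q$ does not tend to zero in probability.

## V. Screening Alone - An Example Where the Bound Is Sharp

**Proposition 3.** In the model of Chapter II, use screening alone. Assume (2.2) with $\delta$ small, and $m\le n^\gamma$ for a fixed $\gamma$. Then for large $n$,

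$$\mathrm{MSE}_1(\hat r_{\rm cross})\le C/n+\ell k/n^{3/2}.$$

For $k\ge\sqrt n$, the root mean square error is therefore $k^{1/2}n^{-3/4}$, up to logarithmic factors.

**Proof.** Here $c^2=O(\log n)$. Apply Lemma 1 with $\kappa=C(k+\log^2n)$, where $C$ is so large that w.o.p. each sample below has at most $\kappa/2$ noise survivors.

Let $b$ be the fit to $N=n-2$ or $n-1$ patients, and $b'$ the fit after one patient is added. We first find a function $\Lambda$ of the $N$ patients such that

$$\|b'-b\|\le\Lambda\ \text{ w.o.p.},\qquad E\Lambda^2\le\ell k/n^{3/2}.\tag{5.1}$$

We omit one column at a time, as in El Karoui et al. (2013). Let $b^{-j}$ be the fit on the survivors other than the noise variable $j$. Its residuals are bounded and independent of $g_j$, so w.o.p. $|S_j(b^{-j})|\le\ell/\sqrt n$. If $j$ does not survive, then $b=b^{-j}$. If it survives, Lemma 1(c) gives $\|b-b^{-j}\|\le C|S_j(b^{-j})|$. In both cases,

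$$|b_j|+|S_j(b)|\le\ell/\sqrt n.\tag{5.2}$$

By (3.5), which holds equally for $N=n-2$, w.o.p. a noise variable can change status only if $|u_j|\le\ell$. The number $L$ of such variables has $EL\le\ell k/\sqrt n$, by Lemma 3(a).

A core variable correlated with $t\beta$ survives in both samples. Any other core variable is independent of $y$, so its statistic behaves like that of a noise variable. The event $\mathcal E$ that one of these has $|u_j|\le\ell$ has probability at most $\ell/\sqrt n$. On $\mathcal E$ we use the bound $\|b'-b\|^2\le C\eta\le\ell k/n$.

Off $\mathcal E$, let $\bar b$ be $b$ with the coefficients of the departing variables set to zero. By (5.2), $\|\bar b-b\|^2\le\ell L/n$. By (5.2) and Lemma 1(c), the new score at $\bar b$, restricted to the new model, has squared length at most $\ell(L/n+\kappa/n^2)$. Lemma 1(c) gives the same bound for $\|b'-\bar b\|^2$. So (5.1) holds with

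$$\Lambda^2=\ell\,(L/n+\kappa/n^2+1_{\mathcal E}\,k/n).$$

We now refine the two-patient argument of Devroye and Wagner (1979). Put $e_i=Q_{\hat b^{(i)}}(x_i)-q(\hat b^{(i)})$. Let $b$ be the fit without patients 1 and 2, and put $e_i^\circ=Q_b(x_i)-q(b)$. Averaging over $x_1$ or $x_2$ shows that $e_1^\circ e_2$, $e_1e_2^\circ$ and $e_1^\circ e_2^\circ$ have mean zero. Hence

$$E(e_1e_2)=E\{(e_1-e_1^\circ)(e_2-e_2^\circ)\}.$$

The vector $t_i$ is independent of $\hat b^{(i)}-b$. By (5.1) and Lemma 2(a), w.o.p.

$$|e_i-e_i^\circ|\le1\{|t_ib|\le\ell\Lambda\}+C\Lambda,\qquad i=1,2.$$

Given the other $n-2$ patients, these two bounds are independent. Each has mean at most $\ell\Lambda$ when $b$ is near $\beta$. Thus $|E(e_1e_2)|\le\ell k/n^{3/2}$.

Finally, $\hat q_{\rm cross}-q$ is the average of the $e_i$ plus the average of the $q(\hat b^{(i)})-q$. The latter has mean square at most $\ell k/n^{3/2}$, again by (5.1) and Lemma 2(a). $\square$

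## VI. The Performance of K-Fold Cross-Validation

Proposition 1 leaves open whether the true error is simply hard to estimate. For a range of $m$, it is not. Let $\hat q_K$ be the $K$-fold estimate, with fold sizes differing by at most one. Put $q_0=q(\beta)$ and $\nu=\hat q(\beta)-q_0$, a centered binomial proportion.

**Proposition 4.** In the model of Chapter II, use Gregory's rule with $m=\lfloor n^\gamma\rfloor$, $0<\gamma<1$. For large $n$ and $2\le K\le n$,

$$\|\hat q_K-q-\nu\|_2\le C\Big(\frac Kn\Big)^{1/2}\Big(\frac mn\Big)^{1/4}+C\frac m{nK}+\ell\Big(\frac mn\Big)^{3/2}.\tag{6.1}$$

(a) If $1/2<\gamma<2/3$ and $K\asymp n^{1/6}$, then $\sqrt n(\hat q_K-q)$ is asymptotically $N\{0,q_0(1-q_0)\}$, and

$$nE(\hat q_K-q)^2\to q_0(1-q_0),\qquad\text{while}\qquad nE(\hat q_{\rm cross}-q)^2\to\infty.$$

(b) If $1/2<\gamma<3/4$ and $K\asymp(n/m)^{1/2}$, the mean square error of $\hat q_{\rm cross}$ exceeds that of $\hat q_K$ by a factor that is at least a positive power of $n$.

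**Proof.** Consider a training sample of size $N\ge n/3$. Apply Lemma 1 with $\kappa=m$, so that $\eta\asymp m/n$. We first identify the chosen model up to a thin band.

Fix a noise variable $j$, and run forward selection without it. This gives $O(m)$ models, all independent of $g_j$. For those containing the active variables, Lemma 1(a) shows that the fitted probabilities are within $C\sqrt{N\eta}$ of $\theta$ in Euclidean norm. It follows that $N^{-1}\mathrm{tr}A_M=w+O(\sqrt\eta)$. Gaussian tail bounds for linear and quadratic forms in $g_j$ now give, w.o.p.,

$$|Z_{j|M}-z_j/\sqrt w|\le\ell\sqrt\eta$$

for all these models and all $j$.

The actual run follows the same models until $j$ enters. By Chapter IV, $j$ does not enter before the active variables. Also, w.o.p., $Z_j=G_j+O(\ell/\sqrt n)$, where $G_j=\langle g_j,\tilde y\rangle$. So $j$ is chosen if $\min(|G_j|,|z_j|/\sqrt w)>c+\ell\sqrt\eta$, and is not chosen if this minimum is below $c-\ell\sqrt\eta$.

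Given $\mathcal F$, the pairs $(G_j,z_j)$ are iid centered normal. W.o.p. their covariance matrix is within $\ell/\sqrt n$ of the nonsingular matrix with variances $1$ and $w$ and covariance $2w$. The sum of $z_j^2$ over the chosen noise variables therefore lies between two sums of conditionally iid terms. Each has mean $m\{\mu+O(\ell\sqrt\eta)\}$, for a constant $\mu$, and variance $O(m)$.

By Lemma 1(b), $\|\hat b_{\rm noise}\|^2$ equals this sum divided by $w^2N$, up to $O(\omega\eta)$. Lemmas 1(b) and 2(b) then give

$$\Big\|q(\hat b)-q_0-\frac{f_0\mu}{4w^2}\,\frac mN\Big\|_2\le\ell\Big(\frac mn\Big)^{3/2}+C\frac{\sqrt m}n.\tag{6.2}$$

Now take one fold, and let $b$ be the fit without it. Given $b$, the average of $Q_b-Q_\beta$ over the fold has mean $q(b)-q_0$. By Lemma 2(a), w.o.p. its conditional variance is at most $CK\sqrt\eta/n$. By (6.2),

$$\|q(b)-q\|_2\le Cm/(nK)+\ell(m/n)^{3/2}+C\sqrt m/n.$$

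Averaging over the folds by Minkowski's inequality gives (6.1), whose first term absorbs $\sqrt m/n$.

In case (a), each term of (6.1) is $o(n^{-1/2})$. In case (b), $E(\hat q_K-q)^2\le C/n+\ell n^{3\gamma-3}$. In both cases, Propositions 1 and 2 give $E(\hat q_{\rm cross}-q)^2\ge an^{\gamma-3/2}$. $\square$

## VII. The Three Estimates with a Fixed Number of Variables

We return to the setting of Gong's simulations. One noise variable is enough for the following.

**Proposition 5.** In the model of Chapter II, use Gregory's rule with $m\ge1$ fixed. For large $n$, and $\hat r$ equal to $\hat r_{\rm cross}$ or $\hat r_{\rm jack}$,

$$an^{-3/2}\le\mathrm{MSE}_2(\hat r)\le\ell n^{-3/2}.$$

The bootstrap and the zero correction satisfy

$$\mathrm{MSE}_2(\hat r_{\rm boot})\le\ell n^{-2},\qquad \mathrm{MSE}_2(0)=r^2\le\ell n^{-2}.$$

Moreover $E(\hat r_{\rm jack}-\hat r_{\rm cross})^2\le\ell n^{-2}$, and the correlation between $\hat r_{\rm cross}$ and $\hat r_{\rm jack}$ tends to 1.

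**Proof.** The chosen model is determined by the signs of the finitely many *deciding statistics* $Z_{j|M}\pm c$ and $Z_{j|M}\pm Z_{j'|M}$, with $j\ne j'$ outside $M$.

Consider a sample of size $n-1$ or $n$, drawn either from the true distribution $F$ or from $\hat F$. W.o.p. all its covariate vectors have length at most $\log n$. Also w.o.p., the sample log likelihood has its first three derivatives within $\ell/\sqrt n$ of their population values at each population maximizer $\beta_M$. Taylor expansion of the likelihood equations then gives three facts.

1. Each deciding statistic equals a nonrandom term plus $N^{-1/2}\sum_i\varphi(x_i)+O(\ell/\sqrt n)$, for a fixed function $\varphi$ of polynomial growth.
2. Adding or omitting a patient with $\|t\|\le\log n$ changes each mle by at most $\ell/n$, and each deciding statistic by at most $\ell/\sqrt n$.
3. The chosen model contains the active variables, by the stationarity argument of Chapter IV. Hence $\|\hat b-\beta\|\le\ell/\sqrt n$.

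The coefficient of $y$ in $\varphi$ is a linear function of $t$ in which variable $j$ has a nonzero coefficient. So $\varphi$ has positive variance.

Call a sample *critical* if some deciding statistic is no farther from zero than the bound in fact 2. By the Berry-Esseen theorem, this has probability at most $\ell/\sqrt n$. W.o.p. the same bound holds for sampling from $\hat F$. If a sample is not critical, adding or omitting a patient leaves the chosen model unchanged.

Inequality (A.1) of the Appendix, applied to slabs, shows that w.o.p.

$$\hat F\{|tb|\le x\}\le Cx+\ell/n\qquad\text{for all } x>0 \text{ and all } b \text{ near }\beta.\tag{7.1}$$

The same bound holds for $F$.

Take $n-1$ patients with fit $b$, and two more independent patients $x_0$ and $x'$. Let $b[x]$ be the fit after $x$ is added. By symmetry,

$$r=E\{Q_{b[x']}(x_0)-Q_{b[x_0]}(x_0)\}.$$

W.o.p. the difference vanishes unless $|t_0b|\le\ell/n$, or the $n-1$ patients are critical and $|t_0b|\le\ell/\sqrt n$. Since $x_0$ is independent of these patients, $|r|\le\ell/n$.

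The same argument under $\hat F$, using (7.1), gives $|\hat r_{\rm boot}|\le\ell/n$ w.o.p. Here Markov's inequality shows that w.o.p. the exceptional events have bootstrap probability below $1/n$. Since $|\hat r_{\rm boot}|\le1$, the bounds for the bootstrap and the zero correction follow.

Next, by (2.1),

$$\hat r_{\rm jack}-\hat r_{\rm cross}=\frac1n\sum_i\{\hat q(\hat b)-\hat q(\hat b^{(i)})\}.$$

If the full sample is not critical, (7.1) bounds both this difference and $\hat r_{\rm cross}$ by $\ell/n$. If it is critical, (7.1) gives $|\hat r_{\rm cross}|\le\ell/\sqrt n$. In that case Lemma 1(c), with $\kappa$ a power of $\log n$, bounds the difference by $\ell n^{-3/4}$. Therefore

$$E\hat r_{\rm cross}^2\le\ell n^{-3/2},\qquad E(\hat r_{\rm jack}-\hat r_{\rm cross})^2\le\ell n^{-2}.$$

Propositions 1 and 2 show that both estimates have variance at least $an^{-3/2}$. The remaining claims follow. $\square$

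## VIII. Some Remarks

Gong found correlations near 0.97 between cross-validation and the jackknife, although her smoothness conditions could not be checked for Gregory's rule. Proposition 5 shows that the correlation does tend to 1. The reason is that both estimates share an error of order $n^{-3/4}$ in root mean square, which is larger than the quantity they estimate.

Several questions remain.

- For fixed $m$ we have ranked the estimates by $\mathrm{MSE}_2$ only, and we have not shown that the bootstrap improves on the zero correction.
- For growing $m$ the matching upper bound covers screening alone. With the forward step, the error could be larger than our lower bound.
- The lower bound uses step (A) and the normality and independence of the noise variables. It does not cover forward selection without screening.

## APPENDIX

Proofs of Lemmas 1-3 of Chapter III.

We use standard tail bounds for sub-Gaussian vectors and matrices (Vershynin, 2018). We also use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of VC dimension at most $d\le N$, with probability at least $1-Ce^{-\tau}$ every set $A$ in the class satisfies

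$$|\hat FA-FA|\le C\{(x\,FA)^{1/2}+x\},\qquad x=\{d\log(2eN/d)+\tau\}/N.\tag{A.1}$$

Lemmas 2 and 3 do not rely on Lemma 1.

**Proof of Lemma 1.** The number of sets $J$ is at most $(e/\alpha)^\kappa\le e^{C\kappa c^2}$. It suffices to treat a fixed $J$ with failure probability $Ce^{-\tau}$, where $\tau$ is a large multiple of $\kappa c^2$. The dimension is then at most $\tau$, and $\tau/N\le C\eta$.

The population information $\mathcal I$ is block diagonal, with a fixed core block and noise block $wI$. Let $\hat{\mathcal I}$ be the sample information at $\beta$. With the required probability,

$$\|S(\beta)\|+\|\hat{\mathcal I}-\mathcal I\|\le C\sqrt\eta,\qquad X^2+\sum_{j\in J}W_j^2\le C\tau.\tag{A.2}$$

Bound the operator norm of each set of $l$ rows of the design, and take a union over the at most $(eN/l)^l$ sets and over $l$. With the same probability, for all $h$ and $l$,

$$\text{the sum of the } l \text{ largest } (t_ih)^2 \text{ is at most } C\|h\|^2\{\tau+l\log(eN/l)\}.\tag{A.3}$$

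Let $\zeta_i=\theta(t_i\beta+t_ih)-\theta_i-\theta'(t_i\beta)t_ih$, so that $|\zeta_i|\le\min\{|t_ih|,(t_ih)^2\}$. Use the first bound for the $\lceil\tau\rceil$ largest terms and the second for the rest. By (A.3), the $l$th largest $(t_ih)^2$ is at most $C\|h\|^2\log(eN/l)$ when $l\ge\tau$. Hence $N^{-1}\sum\zeta_i^2\le C\|h\|^2(\omega^2+\|h\|^2)$. The design has operator norm at most $C\sqrt N$, so

$$\|S(\beta+h)-S(\beta)+\mathcal Ih\|\le C\|h\|(\omega+\|h\|).\tag{A.4}$$

If $\|h\|$ is a large enough multiple of $\sqrt\eta$ and $\delta_0$ is small, then $h'S(\beta+h)<0$. By concavity, every model containing the active variables has its mle inside this sphere. With (A.3), this proves (a).

For a noise variable, $S_j(\beta)=z_j/\sqrt N+W_jX/N$. The noise coordinates of (A.4), together with (A.2), give the first part of (b). The core coordinates in the model, where $S(b)$ vanishes, give the second.

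For (c), the upper eigenvalue bound follows from (A.3). For the lower bound, use $\theta'(v+x)\ge e^{-|x|}\theta'(v)$. At most $CN\eta$ patients have $|t_ih|>1$, and by (A.3) they contribute at most $C\omega^2$ to $\hat{\mathcal I}$. Thus $-\partial S/\partial b\ge e^{-1}(\hat{\mathcal I}-C\omega^2I)$.

Finally, the sets $\{Q_b>Q_\beta\}$ and $\{Q_b<Q_\beta\}$ form classes of VC dimension $O(\tau)$. By Lemma 2 they have probability $O(\sqrt\eta)$, and $q(b)-q(\beta)=O(\eta)$. Apply (A.1), in which $x\le C\omega^2$. $\square$

**Proof of Lemma 2.** Write $v=t_0\beta$ and $t_0h=\rho v+\Xi$, where $\Xi$ is normal and independent of $v$. Then $|\rho|\le C\|h\|\le1/2$ and $E\Xi^2=\|b_{\rm noise}\|^2+O(\|h_{\rm core}\|^2)$. The two predictions differ exactly when $v$ lies between 0 and $-\Xi/(1+\rho)$.

The variable $v$ has a bounded density and is independent of $(\Xi,g_{0j})$. This gives the first part of (a). The same argument with $b$ in place of $\beta$ gives the second part for $b'$ near $b$, and for other $b'$ it is trivial.

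Where the predictions differ, the expected extra loss is $|2\theta(v)-1|=\tanh(|v|/2)$. Its integral from 0 to $|x|$ against the density of $v$ is $f_0x^2/4+O(x^4)$. Taking $x=\Xi/(1+\rho)$ gives (b).

For (c), put $L=t_0b-b_jg_{0j}$, with normal density $p_L$. Almost surely, $Q_b$ is the indicator of $(2y_0-1)L<-b_j\xi_j$. The left side is independent of $\xi_j$ and has density

$$p_L(x)P(y_0=1\mid L=x)+p_L(-x)P(y_0=0\mid L=-x).$$

This density is Lipschitz, because $v$ has a linear regression on $L$ with bounded slope. At zero it equals $p_L(0)=f_0+O(\|h\|)$. Integrate it from 0 to $-b_j\xi_j$, and use $|b_j|\le\|h\|$. $\square$

**Proof of Lemma 3.** Drop the subscript $j$. Given $\mathcal F$, rotational invariance yields

$$g=\bar g\mathbf 1+B\{(Z/\sqrt N)\,\tilde y+(1-Z^2/N)^{1/2}U\}.\tag{A.5}$$

Here $\bar g$, $B$, $Z$ and $U$ are independent, $B^2\sim\chi^2_{N-1}$, and $U$ is uniform on the unit sphere orthogonal to $\mathbf 1$ and $\tilde y$. Taking the inner product with $\tilde v$ gives the bound on $E(|W|\mid Z,\mathcal F)$.

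The density of $Z$ is $p_N(x)=C_N(1-x^2/N)^{(N-4)/2}$, with $C_N\to(2\pi)^{-1/2}$. Its logarithm is concave, with slope between $-Cc$ and $-ac$ on $[c,2c]$. Since $c\ge c_0$, it follows that $P(|Z|>c)\asymp p_N(c)/c$. The values of $p_N(c)$ for $N=n-2,n-1,n$ are comparable. Hence $p_N(c)\asymp c\alpha$, and $\alpha\ge e^{-Cc^2}$.

The density of $u$ is $p(x)=2n^{-1/2}p_N(c+x/\sqrt n)$ for $x\ge-c\sqrt n$. Log-concavity gives the upper bound in (a). Also $mp(x)\ge a\lambda$ on $[1,2]$.

For (b), write $z=N^{-1/2}\langle d,g\rangle$, where $d=y-\theta-X\tilde v$. Let $d_2$ be the part of $d$ orthogonal to $\mathbf 1$ and $\tilde y$. In probability,

$$N^{-1/2}\langle d,\tilde y\rangle\to2w,\qquad N^{-1}\|d_2\|^2\to w-4w^2>0.$$

Work on the $\mathcal F$-event where both exceed half their limits. Condition on $Z$ with $1\le u\le2$, and require $B\ge\sqrt N/2$.

By (A.5), $sz$ is a sum of three terms. The term from $\tilde y$ is at least $wc/2$. The term from $\bar g$ is symmetric and independent of the others. The term from $U$ exceeds $2c'+1$ with probability bounded below, because $\sqrt N$ times a coordinate of $U$ is asymptotically standard normal. This proves (b).

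For (c), conditional independence follows from the independence of the columns given $\mathcal F$. Fix $\mathcal F$ and $g^\perp$, and regard $Z=A/B$ as a function of the standard normal variable $W$:

$$A=A_0+\sqrt N\hat\rho\,W,\qquad B=(B_0^2+W^2)^{1/2}.$$

When $\hat\rho\ge a$, the functions $\pm A-cB$ are monotone, with slopes at least $a\sqrt n$ in absolute value. Call their zeros $W_+$ and $W_-$. The three values of $s$ correspond to the three intervals into which these points cut the line. Given $\mathcal G$, then, $W$ is a standard normal variable restricted to an interval, and its variance is at most 1.

Suppose also that $B_0^2\ge n/4$. Then $W_+-W_-\ge c_0$. From any point $x$ of any of the three intervals, a segment of length $c_0/2$ extends inside that interval. The interval therefore has probability at least

$$\phi(x)\int_0^{c_0/2}e^{-|x|y-y^2/2}\,dy\ge\frac{a\phi(x)}{1+|x|}.$$

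So the conditional density $\pi$ of $W$ satisfies $\pi(x)\le C(1+|x|)$.

Put $\varrho=e^{-|u|}1\{B\le2\sqrt n\}$. When $B\le2\sqrt n$,

$$|u|\ge\tfrac12\big||A|-cB\big|\ge a\sqrt n\min_\pm|W-W_\pm|,$$

and so $\int\varrho\,dW\le C/\sqrt n$. By the Cauchy-Schwarz inequality,

$$E(\varrho\mid\mathcal G)^2\le\int\varrho\cdot\int\varrho\,\pi^2\le\frac C{\sqrt n}\,E\{\varrho\,(1+|W|)\mid\mathcal G\}.$$

By (a), $mE\{e^{-|u|}(1+|W|)\}\le C\lambda c$. The sum in (3.2) is thus at most $C\lambda c/\sqrt n=C\varepsilon$, plus $Cm$ times the probability that (3.1) fails. This last term is exponentially small. $\square$
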